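# Beyond Full Rank: How Many Boolean Factors Can MDL Select?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Minimum Description Length (MDL) principle is a standard way of choosing the number of factors in a Boolean matrix factorization (BMF). For an $n$-by-$m$ matrix with $m\le n$, the encoding of Miettinen and Vreeken allows at most $m$ factors, because $m$ factors already reproduce the data exactly. However, MDL counts bits, and more factors can take fewer bits. We ask how many factors MDL can select once the cap is removed.

We answer this question for the Typed XOR data-to-model encoding. For $n\le 2^{m/2}$ the largest optimal model order is $\Theta\big(nm/(\log n\,\log(m/\log n))\big)$, which for square matrices is $\Theta(n^2/\log^2 n)$. For $n\ge 2^{cm}$, with $c$ a constant, it is exactly $2^m-1$. The optimal order of a matrix of Boolean rank $r$ can reach $2^r-1$ but never exceeds $4^r$. Finally, the cap can lengthen the description by a factor $\Omega(m)$, and never by more than $m$.

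**Keywords:** Boolean Matrix Factorization, Model Order Selection, Minimum Description Length, Overcomplete Factorizations, Tiling

## 1 Introduction

Consider a shop with a hundred products, whose customers each buy the ingredients of one of a thousand recipes. The transaction matrix has an exact Boolean factorization with a hundred factors, one per product. It has another with a thousand factors, one per recipe. The first is smaller by the usual measure. Yet the second explains the data, and with enough customers it is also much shorter to write down.

Choosing the number of factors is known as model order selection. Miettinen and Vreeken (2012, 2014) proposed to do this for BMF by minimizing the number of bits needed for the factors and the errors together. Their encoding reserves room only for orders up to $\min(n,m)$, on the grounds that a trivial exact factorization exists at that order (Miettinen and Vreeken, 2012, Eq. 5.5). This argument is sound when we minimize error. As the shop suggests, it does not carry over to description length.

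In this paper we ask what the correct bound is. That is, *how many factors can the MDL-optimal factorization of an $n$-by-$m$ matrix have?* For $m\le n$ and large $m$ we obtain the following answer, where $c$ is an absolute constant.

| Shape of the data | Largest optimal order |
|---|---|
| $n=m$ | $\Theta(n^2/\log^2 n)$ |
| $m\le n\le 2^{m/2}$ | $\Theta\big(nm/(\log n\,\log(m/\log n))\big)$ |
| $2^{m/2}<n<2^{cm}$ | $\min(n,2^m)$, up to a factor $O(m^2)$ |
| $n\ge 2^{cm}$ | exactly $2^m-1$ |

MDL can thus require far more factors than the data has rows and columns together. We also relate the optimal order to the Boolean rank, and determine the worst-case cost of keeping the cap.

The lower bounds are the hard part. It is easy to build a matrix that has a short description with many factors. We must then rule out *every* description with few factors, including those that make errors, those whose factors overlap heavily, and those that cover the 0s instead of the 1s. Our main tool is a compression argument, which shows that an optimal factorization cannot let many large factors share the same errors.

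Sections 2 and 3 cover related work and notation. Section 4 recalls the encoding and derives its basic properties. We prove the main bound in Section 5 and treat tall matrices in Section 6. We discuss the results in Section 7 and conclude in Section 8.

## 2 Related Work

BMF was brought to data mining by Miettinen et al. (2008); see Miettinen and Neumann (2020) for a survey. After the work of Miettinen and Vreeken, description lengths were optimized directly by Karaev et al. (2015), Hess et al. (2017), and Makhalova and Trnecka (2021), among others. These papers give heuristics and evaluate them empirically. Earlier, Mielikäinen (2005) noted that maximal tiles need not be optimal when tiles have costs. We know of no previous study of the largest order that an MDL-optimal factorization can have.

Closest in spirit is the binary independent component analysis of Nguyen and Zheng (2011). They observe that $m$ attributes can be OR-mixtures of as many as $2^m-1$ identifiable independent sources, whereas minimum-rank factorization never returns more than $m$. The merging argument in Proposition 1 is the same as theirs. Their setting has no description length, however, so the sources do not compete against smaller, noisy models.

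Exact biclique covers of small total size have been studied since Lupanov (1956). Krapivin et al. (2025) determine the worst-case total size for $n$-vertex graphs asymptotically, and attain it with $O(n^2/\log^3 n)$ bicliques. Their lower bound counts graphs. Counting alone does not suffice for our main result, as a few large factors can carry as many bits as many small ones. Errors add a further difficulty: the constructions of Alon et al. (2012) show that a very small set of cells can be shared among large rectangles that cover almost everything else.

Our counting arguments are instances of Barron's no-hypercompression inequality (see Grünwald, 2007). The marking procedure of Section 5.3.4 is in the spirit of Kleitman and Winston (1982).

## 3 Notation

Throughout, $\mathbf A$ is an $n$-by-$m$ Boolean matrix with $2\le m\le n$. We identify a matrix with the set of its 1-cells, and row $x$ with a set $\mathbf A_x\subseteq[m]$. Subsets of $[m]$ are called *patterns*.

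A *tile* is a nonempty set $I\times J$ of cells. A *factorization* $H$ of *order* $k$ is a list of $k$ tiles, one per factor. Their union $\mathbf M$ is the Boolean product of the factor matrices. The *usage* $z_x\in\{0,1\}^k$ of row $x$ records which tiles meet that row. The *Boolean rank* of $\mathbf A$ is the least order for which $\mathbf M=\mathbf A$ is possible.

Logarithms are binary, $h$ is the binary entropy function, and
$$\lambda=\lceil\log n\rceil,\qquad \mu=\lceil\log(m/\lambda)\rceil .$$
We freely use the estimates
$$\Big(\frac Nw\Big)^w\le\binom Nw\le\sum_{i\le w}\binom Ni\le\Big(\frac{eN}w\Big)^w,\qquad \frac{2^{Nh(w/N)}}{N+1}\le\binom Nw\le 2^{Nh(w/N)} .$$
We also use Chernoff bounds. In particular, a sum of independent indicators with mean at most $E$ reaches $w$ with probability at most $(eE/w)^w$. For dependent indicators we need the following result.

**Read-$k$ bound** (Gavinsky et al., 2015, Theorem 1.1, with Pinsker's inequality). *Let $Y$ be a sum of $r$ Boolean functions of independent random variables, where each variable is an argument of at most $k$ of the functions. Then $\Pr(|Y-\mathbb EY|\ge w)\le 2\exp(-2w^2/(kr))$ for $w>0$.*

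## 4 MDL for BMF

### 4.1 The Encoding, a Brief Primer

We study Typed XOR DtM, the encoding that Miettinen and Vreeken recommend. A tile costs
$$L(I\times J)=\log(nm)+\log\binom n{|I|}+\log\binom m{|J|}$$
bits, and $L(H)$ is the total cost of the tiles of $H$. Errors inside and outside $\mathbf M$ are encoded separately. With $\varphi(N,w)=\log\big((N+1)\binom Nw\big)$, we have
$$L(\mathbf A\mid\mathbf M)=\varphi(|\mathbf M|,|\mathbf A\cap\mathbf M|)+\varphi(nm-|\mathbf M|,|\mathbf A\setminus\mathbf M|),\qquad L(\mathbf A,H)=L(H)+L(\mathbf A\mid\mathbf M).$$

We have made two adjustments. First, an error count takes $\log(N+1)$ bits instead of $\log N$, as it ranges from $0$ to $N$. Second, we let the block code for $k$ range up to $nm$. The codes for $n$, $m$, and $k$ then have the same length for every factorization, and we omit them. Note that
$$\sum_{\text{tiles }R}2^{-L(R)}=1\qquad\text{and}\qquad\sum_{\mathbf A}2^{-L(\mathbf A\mid\mathbf M)}=1. \tag{4.1}$$

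Let $L^*(\mathbf A)=\min_HL(\mathbf A,H)$, and call the minimizers *optimal*.

**Problem 1.** Determine $\kappa(n,m)$, the largest order of an optimal factorization of an $n$-by-$m$ matrix.

Ties play no role: our lower bounds give matrices for which *all* optimal factorizations are large.

**Example 1.** Let $n=1000$ and $m=2$. Let each of the patterns $\{1\}$, $\{2\}$, and $\{1,2\}$ occur in ten rows, and let the other rows be empty. One tile per column gives an exact factorization of about 316 bits. One tile per pattern gives another, of order $3>m$ and about 285 bits. However, a single 30-by-2 tile with twenty errors needs only about 270 bits. Comparing exact factorizations is therefore not enough. ◊

### 4.2 Basic Properties

Given $\mathbf A$, a factorization with tiles $I_j\times J_j$ defines a distribution $Q$ on pairs $(z,S)$ of a usage and a pattern. The coordinates of $z$ are independent, with $\Pr(z_j=1)=|I_j|/n$. Given $z$, columns join $S$ independently. A column in $\bigcup_{z_j=1}J_j$ joins with probability $\pi_1$, and any other with probability $\pi_0$. Here $\pi_1$ and $\pi_0$ are the densities of $\mathbf A$ inside and outside $\mathbf M$, taken as $0$ for an empty region. We write $Q(z)$ and $Q(S)$ for the marginals.

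Applying $Nh(w/N)\le\varphi(N,w)$ to each row set and to both error terms gives
$$L(H)\ge\sum_x-\log Q(z_x),\qquad L(\mathbf A,H)\ge\sum_x-\log Q(z_x,\mathbf A_x). \tag{4.2}$$
Further, every set of size $|I\cup I'|$ is the union of a set of size $|I|$ and one of size $|I'|$. Hence
$$\log\binom n{|I\cup I'|}\le\log\binom n{|I|}+\log\binom n{|I'|}. \tag{4.3}$$

**Proposition 1.** *An optimal factorization of a matrix of Boolean rank $r$ has order at most $\min(2^m-1,\,4^r)$.*

*Proof.* By (4.3), merging two tiles with the same column set saves bits. This gives the first bound.

Next, suppose that two equal rows have different usages $z$ and $z'$ in an optimal $H$. Let $H_1$ give both rows usage $z$, and let $H_2$ give both $z'$. A tile left without rows is charged by the same formula, and can be deleted afterwards. Every count in $L(\mathbf A,H)$ is the average of the corresponding counts for $H_1$ and $H_2$.

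The function $\log\binom nu$ is strictly concave in $u$. Moreover,
$$\varphi(p+q,p)=-\log\int_0^1\theta^p(1-\theta)^q\,d\theta$$
is midpoint concave in $(p,q)$ by the Cauchy–Schwarz inequality. So $L(\mathbf A,H_1)+L(\mathbf A,H_2)<2L(\mathbf A,H)$, a contradiction.

The same holds for columns. Every tile is thus a union of *blocks*, that is, products of a class of equal rows and a class of equal columns. Every tile contains a block that no other tile covers, or we could delete it. There are at most $2^r$ classes of each kind, and so at most $4^r$ blocks. □

**Lemma 1.** *If $\mathbf M'$ is obtained from $\mathbf M$ by removing $w$ cells, then*
$$L(\mathbf A\mid\mathbf M')\le L(\mathbf A\mid\mathbf M)+\log(nm+1)+4w^{3/4}(nm)^{1/4}.$$

*Proof.* Let $w\ge1$. The term for the covered cells does not grow. For the uncovered cells, every binary string with the new counts arises from one with the old counts by inserting $w$ symbols. The binomial coefficient therefore grows by a factor of at most $2^w\binom{nm}w\le(2e\,nm/w)^w$. Now use $\log(2e\theta)\le4\theta^{1/4}$ for $\theta\ge1$. □

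## 5 The Largest Model Order

In this section we prove our main result.

**Theorem 1.** *For all sufficiently large $m$ and all $n$ with $m\le n\le2^{m/2}$,*
$$\kappa(n,m)=\Theta\!\left(\frac{nm}{\log n\,\log(m/\log n)}\right),$$
*with absolute implied constants.*

In this range the right-hand side is $\Theta(nm/(\lambda\mu))$. We start with the upper bound. We then give a simple lower bound, which is tight when $\lambda=\Theta(m)$, and a more involved one for the other shapes.

### 5.1 Upper Bound: Deleting Cheap Tiles

A single cheap tile can be worth its cost. We show that many cheap tiles together cannot.

**Proposition 2.** *In the range of Theorem 1, $\kappa(n,m)=O(nm/(\lambda\mu))$.*

*Proof.* Put $N=nm$ and let $H$ be optimal. Comparison with the empty factorization gives $L(H)\le2N$. Each tile costs at least $\log N\ge\lambda$, so $H$ has order at most $2N/\lambda$. We may therefore assume $\mu\ge2$, which gives $\lambda<m/2$ and $\log(m/\lambda)>\mu/2$.

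At most $4N/(\lambda\mu)$ tiles cost more than $\lambda\mu/2$. We divide the others into classes. For $1\le i\le\log\mu$, class $i$ holds the tiles with cost in $(\ell/2,\ell]$, where $\ell=2^{-i}\lambda\mu$. Every tile $I\times J$ of this class satisfies
$$\min(|I|,n-|I|)\le\alpha:=4\ell/\lambda,\qquad\min(|J|,m-|J|)\le\beta:=2\ell/\mu .$$
Indeed, the first minimum $u$ is at most $\ell\le\lambda^2\le\sqrt n$, so $\ell\ge\log\binom nu\ge u\lambda/4$. The second minimum $v$ is less than $\lambda$, because $\log\binom m\lambda>\lambda\mu/2$. So $\ell\ge\log\binom mv\ge v\mu/2$.

Call a tile *tall* if $|I|>n/2$ and *wide* if $|J|>m/2$. Within the class, keep one wide tile through each row, one tall tile through each column, and one tile that is both, whenever such tiles exist. This keeps at most $3n$ tiles. Delete the remaining $r$ tiles of the class.

Each deleted tile has at most $2\alpha\beta$ cells outside the kept tiles. This is clear if it is neither tall nor wide. A row of a wide tile has at most $\beta$ such cells, and a column of a tall tile has at most $\alpha$. This settles the tiles with exactly one of the two properties. For a tile with both, note also that all such cells lie in the at most $\alpha$ rows and $\beta$ columns missed by the kept tall and wide tile.

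The deletion thus uncovers at most $2\alpha\beta r=16\cdot2^{-i}\ell r$ cells. By optimality and Lemma 1,
$$r\ell/2\le2\ell+4(16\cdot2^{-i}\ell r)^{3/4}N^{1/4}.$$
Hence $r\le8$ or $r\ell=O(8^{-i}N)$. Class $i$ therefore has $O(n+4^{-i}N/(\lambda\mu))$ tiles. Summing over $i$ proves the claim, because $n\log\mu=O(n2^\mu/\mu)=O(N/(\lambda\mu))$. □

### 5.2 Lower Bound: Repeated Rows

Our first construction is the shop from the introduction.

**Proposition 3.** *Let $K$ and $a$ be positive integers with $Ka\le n$. Put $\ell=m+\log(nm+1)$ and $g=m-\log(en/a)-3\ell/a$. There is an $n$-by-$m$ matrix whose optimal factorizations all have order at least $gK/\ell-3$.*

*Proof.* For patterns $S_1,\dots,S_K$, let $\mathbf A$ have $a$ copies of each, with the other rows empty. One tile per nonempty $S_i$ shows that
$$L^*(\mathbf A)\le K(\ell+a\log(en/a))+2\ell\le Ka(m-g).$$
By (4.2), an optimal factorization therefore has $\prod_iQ(S_i)\ge2^{-K(m-g)}$. For a fixed $Q$, at most $2^{K(m-g)}$ sequences of patterns satisfy this.

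The distribution $Q$ is determined by the pairs $(|I_j|,J_j)$ and by three counts that give $\pi_0$ and $\pi_1$. So factorizations of order at most $k$ yield at most $2^{(k+3)\ell}$ distributions. If $k<gK/\ell-3$, these account for fewer than all $2^{Km}$ sequences. □

If $n\le2^{m/2}$, then $\ell\le3m$. Taking $a=36$ and $K=\lfloor n/36\rfloor$ gives $g\ge m/4$, and so
$$\kappa(n,m)\ge\lfloor n/36\rfloor/12-3. \tag{5.1}$$

Proposition 3 also gives the third line of the table in Section 1. For $2^{m/2}<n<2^{cm}$ we have $\ell=O(m)$. Taking $a=\lceil\max(3\ell,\,n/2^{m-4})\rceil$ and $K=\lfloor n/a\rfloor$ gives $g\ge1$, and so $\kappa(n,m)=\Omega(\min(n,2^m)/m^2)$. In the other direction, $\kappa(n,m)<2^m$ and $\kappa(n,m)\le2nm/\lambda\le4n$.

### 5.3 Lower Bound: Random Tiles

The construction above has at most $n$ patterns. To go further, we plant many random tiles that are only a constant factor larger than needed to pay for themselves. Fix
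$$\rho=2^{-16},\qquad\nu=\rho^2/64,\qquad\Lambda=4/\nu^2,\qquad\delta=4^{-1/\nu},$$
and let $t$ be an even integer that is sufficiently large in terms of these. Constants in $O(\cdot)$ do not depend on $t$. By $o(1)$ we refer to the limit $m/\lambda\to\infty$ with $t$ fixed. Put
$$a=t\mu,\qquad b=t\lambda,\qquad d=\lfloor\rho m/b\rfloor,\qquad K=\lfloor\rho nd/a\rfloor .$$
Then $n,\mu,d\to\infty$, $a\le b$, $K\le n^2$, $Kab=(1-o(1))\rho^2nm$, and $n+K=o(Kb)$. Also,
$$\log\binom mv\le\mu v\qquad\text{for }v\ge3\lambda. \tag{5.2}$$

A *sample* consists of sets $I_j$ and $J_j$ for $j=1,\dots,K$. We draw $I_j$ uniformly from the $a$-sets of rows that lie in fewer than $d$ earlier row sets. At least $(1-\rho)n$ rows are always available. Each column joins each $J_j$ independently with probability $b/m$. The data is $\mathbf A=\bigcup_jI_j\times J_j$.

**Proposition 4.** *With probability at least $0.9-o(1)$, every optimal factorization of $\mathbf A$ has order at least $K/(50\Lambda)$.*

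The proof has four steps. We show that large tiles make many errors, and that $\mathbf A$ cannot be compressed much below $L^*(\mathbf A)$ bits. We then show that any accurate factorization spends many bits on its column sets. Last, we show that few of these bits can go to large tiles.

#### 5.3.1 Large Tiles Make Errors

Call a row *thin* if it lies in fewer than $\rho d/2$ of the sets $I_j$. Let $\omega_x=\sum_{j:x\in I_j}|J_j|-|\mathbf A_x|$ be the overlap in row $x$.

For a row set $U$, call $j$ *heavy* if $|I_j\cap U|\ge5$, and *light* otherwise. Let $Y(U,V)$ be the number of cells of $U\times V$ covered by light planted tiles, and let $\bar Y(U,V)$ be its expectation given the row sets. We write $u=|U|$ and $v=|V|$. Note that $\bar Y(U,V)\le uv\,db/m\le\rho uv$.

A sample is *good* if the following hold.

- **(G1)** Every $J_j$ has size between $b/2$ and $2b$, at most $n/t$ rows are thin, and $\sum_x\omega_x\le5\rho Kab$.
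- **(G2)** Any two planted row sets share at most four rows. If $u\le a$, then $\sum_{j\text{ heavy}}|I_j\cap U|\le4u$.
- **(G3)** If $u\le a$, then $|Y(U,V)-\bar Y(U,V)|\le\nu uv+\big(2u\lambda+\log\binom mv\big)/\nu$ for all $V$.
- **(G4)** If $x\notin I_j$, then $|\mathbf A_x\cap J_j|<b/16$.

**Lemma 2.** *The sample is good with probability at least $0.9-o(1)$.*

*Proof.* (G1) By Chernoff bounds, the sizes fail with probability at most $2Ke^{-b/8}=o(1)$. An available row is chosen with probability at least $a/n$ in each step. The number of sets containing a row therefore dominates $\min(d,\mathrm{Bin}(K,a/n))$. As $Ka/n=(1-o(1))\rho d\to\infty$, the expected number of thin rows is $o(n)$. A row in $d_x\le d$ sets has expected overlap at most $\binom{d_x}2b^2/m\le\rho d_xb/2$, and these bounds sum to $\rho Kab/2$. By Markov's inequality, (G1) fails with probability at most $0.1+o(1)$.

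(G2) Given the earlier sets, $I_j$ contains $i$ specified rows with probability at most $(2a/n)^i$. The first assertion thus fails with probability at most $K^2(2a^2/n)^5=o(1)$. For the second, fix $U$, and let $X_j$ equal $|I_j\cap U|$ if $j$ is heavy and $0$ otherwise. Given the earlier sets,
$$\mathbb E\,n^{X_j/2}\le1+\sum_{i\ge5}(2a^2/\sqrt n)^i\le1+n^{-2}.$$
So $\Pr(\sum_jX_j>4u)\le e\,n^{-2u}$. The sum over all nonempty $U$ with $u\le a$ is $o(1)$.

(G3) Fix the row sets. Whether a column joins a light $J_j$ affects at most four cells of $U\times V$. Put $w=2u\lambda+\log\binom mv$. As $(\nu uv+w/\nu)^2\ge4uvw$, the read-$4$ bound gives failure probability at most $2e^{-2w}\le2n^{-4u}/\binom mv$. The sum over all nonempty $U$ and $V$ is $o(1)$.

(G4) Given the row sets, $|\mathbf A_x\cap J_j|$ is binomial with mean at most $\rho b$. It reaches $b/16$ with probability at most $(16e\rho)^{b/16}\le n^{-t/16}$. There are at most $n^3$ pairs $(x,j)$. □

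**Lemma 3.** *In a good sample, let $U\times V$ be a tile with $v\ge\Lambda b$ and $uv\ge\Lambda\log\binom mv$. Then the density of $\mathbf A$ in $U\times V$ is at most $1/4$. If $U$ has no thin row, the density is at least $2\nu$.*

*Proof.* If $u>a$, every $a$-subset of $U$ satisfies the hypothesis by (5.2), and we can average over these subsets. So let $u\le a$. The deviation in (G3) is then at most $2\nu uv$. By (G1) and (G2), heavy tiles cover at most $8ub\le\nu uv$ cells. The density is thus at most $\rho+3\nu\le1/4$.

If a row lies in $r\le d$ light sets, each of its cells is covered by one of these tiles with probability at least $rb/(2m)$. Without thin rows, (G2) therefore gives
$$\bar Y(U,V)\ge\frac{bv}{2m}\,u\Big(\frac{\rho d}2-4\Big)\ge4\nu uv .$$
Hence $Y(U,V)\ge2\nu uv$. □

#### 5.3.2 The Optimal Code Has Little Slack

**Lemma 4.** *Good samples satisfy $L^*(\mathbf A)\le4Kb\mu\le nm/t$. Moreover, for every matrix $\mathbf A^\circ$,*
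$$\Pr(\text{the sample is good and }\mathbf A=\mathbf A^\circ)\le2^{-L^*(\mathbf A^\circ)+4\rho Kb}.$$

*Proof.* By (5.2), the planted factorization costs at most $K(2\lambda+a\lambda+2b\mu)+2\log(nm+1)$ bits. As $a\lambda=b\mu=ab/t$, the first claim follows.

Each $I_j$ is drawn from at least $(1-\rho-a/n)^a\binom na\ge2^{-3\rho a}\binom na$ sets. Each particular $J_j$ has probability at most $1/\binom m{|J_j|}$. The planted factorization costs at least $L^*(\mathbf A^\circ)$, so any one good sample with matrix $\mathbf A^\circ$ has probability at most
$$2^{-L^*(\mathbf A^\circ)+3\rho Kb+O(K\lambda)}. \tag{5.3}$$

It remains to count these samples. Put $s=8\lambda/\nu$, which is at most $b/2$ for large $t$. In a good sample, (G3) and (5.2) give, for $u=a$ and $v\ge s$,
$$Y(U,V)\le(\rho+\nu)av+(2a\lambda+\mu v)/\nu\le av/2. \tag{5.4}$$
This has two consequences.

First, let $U\times V\subseteq\mathbf A$ with $u=a$ and $v=b/2$. By (5.4), heavy tiles cover at least $ab/4$ of its cells. By (G2), some $j$ then has $|J_j\cap V|\ge b/16$. By (G4), $U=I_j$.

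Second, fewer than $s$ columns outside $J_j$ are all 1 on $I_j$. Indeed, all other tiles are light for $U=I_j$ by (G2), so $s$ such columns would contradict (5.4).

Now fix one good sample with matrix $\mathbf A^\circ$. In any other, each row set is one of the same $K$ sets. Its column set arises by deleting fewer than $s$ of the at most $3b$ columns that are all 1 on it. The number of such samples is therefore at most $(K(3eb/s)^s)^K=2^{O(K\lambda\log t)}$. Multiplying by (5.3) proves the lemma, since $O(K\lambda\log t)\le\rho Kb$ for large $t$. □

#### 5.3.3 Accurate Factorizations Have Costly Column Sets

Let $D(H)=\sum_{I\times J\in H}\log\binom m{|J|}$. A *reading* of $H$ is a Boolean matrix that is constant on $\mathbf M$ and constant outside it. There are at most four readings. Using them lets us treat factorizations that cover the 0s together with those that cover the 1s.

**Lemma 5.** *With probability $1-o(1)$, either the sample is not good or the following holds. If $H$ has order at most $K$, satisfies $L(H)\le4Kb\mu$, and has a reading that differs from $\mathbf A$ in at most $\rho Kab$ cells, then $D(H)>Kb\mu/40$.*

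*Proof.* We pass to a small fraction of the rows. This makes the usages cheap, while the data still reveals much of the planted column sets.

Fix the row sets. For $X\subseteq[n]$, let $\mathcal J(X)=\{j:|I_j\cap X|\ge\rho a/2\}$. For a matrix $\mathbf W$ on $X\times[m]$, say that a sample *fits* $(X,\mathbf W)$ if it is good, $|\mathcal J(X)|\ge K/2$, and
$$\sum_{x\in X}\big(\omega_x+|\mathbf A_x\mathbin\triangle\mathbf W_x|\big)\le24\rho^2Kab .$$

We claim that the sample fits a fixed pair with probability at most $2^{-Kb\mu/10}$. Suppose that some sample fits it, and let $\mathbf A^\circ$ be its matrix. For $j\in\mathcal J(X)$, let $V_j$ be the set of columns in which $\mathbf A^\circ$ has density above $1/4$ on $I_j\cap X$. Since $|I_j\cap X|\ge\Lambda\mu$ for large $t$, Lemma 3 and (5.2) give $|V_j|<\Lambda b$.

For any fitting sample, the triangle inequality gives
$$\sum_j\big|((I_j\cap X)\times J_j)\setminus\mathbf A^\circ\big|\le\sum_{x\in X}\big(\omega_x+|\mathbf A_x\setminus\mathbf A^\circ_x|\big)\le48\rho^2Kab .$$
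For $j\in\mathcal J(X)$, each column of $J_j\setminus V_j$ contributes at least $\rho a/4$ to the left side. There are thus at most $192\rho Kb\le Kb/8$ such contributions. As $\sum_{j\in\mathcal J(X)}|J_j|\ge Kb/4$, we get
$$\sum_{j\in\mathcal J(X)}|J_j\cap V_j|\ge Kb/8 .$$
For random column sets this sum is binomial with mean at most $K\Lambda b^2/m$. The event therefore has probability at most $(8e\Lambda b/m)^{Kb/8}\le2^{-Kb\mu/10}$, where we use $\log(m/b)=(1-o(1))\mu$. This proves the claim.

Now let the sample be good, and let $H$ and its reading $\mathbf W$ violate the lemma. Put each row into $X$ independently with probability $\rho$. As $\rho a\to\infty$, we have $|\mathcal J(X)|\ge K/2$ with probability $1-o(1)$. By (G1), (4.2), and two applications of Markov's inequality, there is an $X$ such that the sample fits $(X,\mathbf W|_X)$ and
$$\sum_{x\in X}-\log Q(z_x)\le16\rho Kb\mu .$$

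We count the pairs that can arise in this way, over all samples. There are at most $4\cdot2^n(K+1)(nm)^K$ choices for the type of reading, for $X$, for the order, and for the side lengths of the tiles. These determine the marginal $Q(z)$. There are then at most $2^{Kb\mu/40}$ choices for the column sets and at most $2^{16\rho Kb\mu}$ for the usages on $X$. In total there are at most $2^{Kb\mu/20}$ pairs, and a union bound completes the proof. □

#### 5.3.4 Sharing Errors Wastes Bits

Lemma 3 does not by itself exclude large tiles, because many of them could make the *same* errors. But a tile that repeats earlier errors is partly predictable, and Lemma 4 leaves little room for that.

To make this precise, fix $\Theta\subseteq[n]$ and scan the tiles of $H$ in order. Initially no cell is marked. For the current tile $I\times J$, let $Z$ consist of the rows of $I\setminus\Theta$ that have at most $\delta m$ marked cells. The tile receives the first of the following labels that applies.

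1. *Narrow*, if $|J|<\Lambda b$.
2. *Flat*, if $|Z||J|\le\Lambda\log\binom m{|J|}$.
3. *Stale*, if at least a fraction $\nu$ of $Z\times J$ is marked.
4. *Fresh*, otherwise. In this case we mark all of $Z\times J$.

Let $\sigma(H,\Theta)$ be the sum of $|J|$ over the stale tiles.

**Lemma 6.** *With probability $1-o(1)$, either the sample is not good, or $\sigma(H,\Theta)\le5\rho Kb$ for every $\Theta$ and every optimal $H$ of order at most $K$.*

*Proof.* Fix $\Theta$, the earlier tiles, $I$, and $v=|J|$, and suppose that the tile is neither narrow nor flat. Then $Z$ is fixed and nonempty. Let $f(y)$ be the fraction of $Z\times\{y\}$ that is marked. The average of $f$ over $[m]$ is at most $\delta$. By convexity, the average of $\delta^{-f(y)}$ is at most $2$.

By Maclaurin's inequality, the average of $\prod_{y\in J}\delta^{-f(y)}$ over all $v$-sets $J$ is at most $2^v$. For a stale tile this product is at least $\delta^{-\nu v}=4^v$. So at most a fraction $2^{-v}$ of the sets $J$ give a stale tile.

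Consequently, multiplying the weight $2^{-L(R)}$ of each stale tile by $2^{|J|}$ raises the first sum in (4.1) to at most $2$. Summing tile by tile over factorizations of order at most $K$, we obtain
$$\sum_{\Theta}\sum_H\sum_{\mathbf A^\circ}2^{-L(\mathbf A^\circ,H)+\sigma(H,\Theta)}\le2^{n+K+1}.$$
The matrices for which the conclusion fails therefore satisfy $\sum2^{-L^*(\mathbf A^\circ)}\le2^{n+K+1-5\rho Kb}$. By Lemma 4, the probability that the sample is good and produces one of them is at most $2^{n+K+1-\rho Kb}=o(1)$. □

*Proof of Proposition 4.* Take a good sample for which the conclusions of Lemmas 5 and 6 hold. Let $H$ be optimal. We may assume that its order $k$ is at most $K$. Label its tiles with $\Theta$ equal to the set of thin rows.

Let $\mathbf W$ be the reading that takes the majority value of $\mathbf A$ on $\mathbf M$, and likewise outside $\mathbf M$. Call a cell *wrong* if $\mathbf W$ and $\mathbf A$ differ there. Since $\log\binom Nw\ge\min(w,N-w)$, at most $L^*(\mathbf A)\le nm/t$ cells are wrong.

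For a fresh tile, Lemma 3 applies to $Z\times J$, on which $\mathbf W$ is constant. So at least a fraction $2\nu$ of $Z\times J$ is wrong, and the tile marks at least $\nu|Z||J|$ wrong cells for the first time. It follows that at most $nm/(\nu t)$ cells are ever marked.

Let $H'$ consist of the narrow and the stale tiles. Every cell covered by $H$ but not by $H'$ lies in one of four sets:

- the thin rows, with at most $nm/t$ cells;
- the rows that end with more than $\delta m$ marks, with at most $nm/(\delta\nu t)$ cells;
- the marked cells, of which there are at most $nm/(\nu t)$;
- the sets $Z\times J$ of flat tiles, with at most $\Lambda L(H)\le\Lambda nm/t$ cells.

Thus $H'$ has a reading that differs from $\mathbf A$ in $O(nm/t)$ cells. For large $t$ this is at most $\rho Kab$, and Lemma 5 gives $D(H')>Kb\mu/40$.

By (5.2) and Lemma 6, the stale tiles contribute at most $5\rho Kb\mu$ to $D(H')$. Each narrow tile contributes at most $\log\binom m{\Lambda b}\le\Lambda b\mu$. Hence $k\Lambda\ge(1/40-5\rho)K\ge K/50$. □

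*Proof of Theorem 1.* The upper bound is Proposition 2. Now fix $t$, so that $K=\Omega(nm/(\lambda\mu))$. If $m/\lambda$ exceeds a suitable absolute constant, Proposition 4 gives the lower bound. Otherwise $nm/(\lambda\mu)=O(n)$, and (5.1) gives it. □

## 6 Tall Matrices

Transaction data often has many more rows than columns. We show that the bound $2^m-1$ is then attained, and we determine what the cap can cost.

### 6.1 Every Itemset Can Be a Factor

In Example 1, a single noisy tile imitated three equally frequent patterns. Unequal frequencies can prevent this.

**Theorem 2.** *There is a constant $c$ such that $\kappa(n,m)=2^m-1$ for all $m\ge2$ and $n\ge2^{cm}$.*

*Proof.* The upper bound is Proposition 1. For the lower bound, note that a large $c$ makes $n$ large and gives $2^m\le n^{1/c}$.

Put $\varepsilon=\lfloor\sqrt n\rfloor/n$. Let each nonempty pattern $S$ occupy a fraction $P(S)$ of the rows, where $P(S)=2\varepsilon$ if $1\in S$ and $P(S)=\varepsilon$ otherwise. The other rows are empty. The nonempty rows form a fraction $q\le2^{m+1}\varepsilon$.

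Write $\mathrm{Ent}(P)$ for the entropy of $P$. From $(1-p)p\le-(1-p)\ln(1-p)\le p$ we get $\sum_{S\ne\emptyset}h(P(S))\le\mathrm{Ent}(P)+q^2\log e$. One tile per nonempty pattern therefore shows that
$$L^*(\mathbf A)\le n\,\mathrm{Ent}(P)+O(4^m\log n).$$

Take an optimal factorization, with distribution $Q$. For each $S$, choose $z_S$ maximizing $Q(z,S)$, and let $\tilde P$ put mass $P(S)$ on $(z_S,S)$. By (4.2), the Kullback–Leibler divergence $\mathrm{KL}(\tilde P\,\|\,Q)$ is $O(4^m\log n/n)$. This divergence is at least $\sum(\sqrt{\tilde P}-\sqrt Q)^2$. For large $c$ we thus have $|\sqrt{\tilde P}-\sqrt Q|\le n^{-0.49}$ at every point. With $\tau=n^{-0.48}$, this implies:

- **(a)** $Q(z_\emptyset,\emptyset)\ge1-\tau$.
- **(b)** $Q(z_S,S)$ is within 10% of $P(S)$, and so is at least $\varepsilon/2>\tau^2$.
- **(c)** If $S$ and $S'$ are nonempty and $Q(z,S)=Q(z,S')>n^{-0.98}$, then $P(S)=P(S')$.

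For (c), note that the hypothesis forces $z=z_S=z_{S'}$, and apply (b).

By (a), each coordinate of $z$ differs from that of $z_\emptyset$ with probability at most $\tau$. Also, given $z_\emptyset$, each column has probability at most $\tau$. As $m\ge2$, (b) shows that $z_{[m]}\ne z_\emptyset$, so $Q(z_{[m]})\le\tau$. By (b) again, given $z_{[m]}$, each column has probability above $\tau$. We can therefore rename $\pi_0,\pi_1$ as $\pi_-\le\tau<\pi_+$. All columns have probability $\pi_-$ given $z_\emptyset$, and $\pi_+$ given $z_{[m]}$.

Suppose that the order is $k\le2^m-2$. By (b) and independence, each $z_S$ differs from $z_\emptyset$ in at most one coordinate. So the $z_S$ take at most $k+1<2^m$ values, and two patterns share a usage $z$. Let $\pi$ be the probability, given $z$, of a column in which they differ. By (b),
$$Q(z)\min(\pi,1-\pi)\ge\varepsilon/2 .$$

If $z=z_\emptyset$, then $\pi_-\ge\varepsilon/2$. Hence $Q(z_\emptyset,\{1\})=Q(z_\emptyset,\{2\})\ge\varepsilon/4$, contradicting (c).

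If $z\ne z_\emptyset$, then $Q(z)\le\tau$, so $\min(\pi,1-\pi)\ge\varepsilon/(2\tau)>\tau$. Thus $\pi=\pi_+$, and
$$Q(z_{[m]},[m]\setminus\{1\})=Q(z_{[m]},[m]\setminus\{2\})\ge\frac\varepsilon2(1-\pi_+)\ge\frac{\varepsilon^2}{4\tau}>n^{-0.98}.$$
This again contradicts (c). □

The matrix in this proof contains the $m$-by-$m$ identity matrix, so its Boolean rank is $m$. With Proposition 1 we obtain the following.

**Corollary 1.** *For $r\ge2$, the largest optimal order among matrices of Boolean rank $r$ lies between $2^r-1$ and $4^r$.*

### 6.2 The Price of the Cap

Let $L_m(\mathbf A)$ be the shortest description among factorizations of order at most $m$.

**Theorem 3.** *Every matrix satisfies $L_m(\mathbf A)\le m\,L^*(\mathbf A)$. For all sufficiently large $m$ and all $n\ge m^4$, some $n$-by-$m$ matrix satisfies $L_m(\mathbf A)=\Omega(m)\,L^*(\mathbf A)$.*

*Proof.* For the upper bound, let $H$ be optimal. We may assume that its order exceeds $m$. Cover the same $\mathbf M$ with one tile per nonempty column. By (4.3), each new tile costs at most $\log(nm)+\log m+\sum_j\log\binom n{|I_j|}\le L(H)$. The error cost is unchanged.

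For the lower bound, define a *frame* to consist of $m$ patterns, a vector $z^\circ\in\{0,1\}^m$, and a sign. From a frame we generate patterns as follows. We flip some coordinates of $z^\circ$, take the union of the selected patterns, complement it if the sign is negative, and flip some columns. A pattern is *near* the frame if at most $m/16$ flips in total generate it.

At most $(32e)^{m/16}\le2^{m/2}$ patterns are near a given frame, and there are $2^{m^2+m+1}$ frames. Draw $8m$ patterns uniformly and independently. The probability that $4m$ of them are near a common frame is at most $2^{m^2+m+1}\,2^{8m}\,2^{-2m^2}<1$. Fix patterns for which this does not happen.

Let $\mathbf A$ have $m$ copies of each, and let all other rows equal $\{1\}$. One tile per pattern and one for the other rows give $L^*(\mathbf A)=O(m^2\log n)$.

Now let $H$ have order at most $m$. If $L(\mathbf A,H)>n^{7/8}$, then $L(\mathbf A,H)>m^3n^{1/8}=\Omega(m^3\log n)$. Otherwise, put $\tau=2n^{-1/8}<1/2$. At least $n/2$ rows equal $\{1\}$, so by (4.2) some usage $z^\circ$ has $Q(z^\circ,\{1\})\ge2^{-\tau}\ge1-\tau$.

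Each coordinate of $z$ therefore differs from that of $z^\circ$ with probability at most $\tau$. Moreover, one of $\pi_0,\pi_1$ is at least $1-\tau$ and the other is at most $\tau$. Form a frame from the column sets of $H$, padded with empty sets, from $z^\circ$, padded with 0s, and from the sign of $\pi_1-\pi_0$. Under $Q$, every flip has probability at most $\tau$. So a pattern $S$ that is not near this frame has $Q(z,S)\le\tau^{m/16}$ for every $z$.

At least $4m^2$ rows carry such patterns. By (4.2),
$$L(\mathbf A,H)\ge\frac{m^3}4\log\frac1\tau=\Omega(m^3\log n).\qquad\square$$

## 7 Discussion

The MDL order and the Boolean rank measure different things. Miettinen and Vreeken found that their XOR encodings did not overestimate the planted order when scoring the output of Asso. Corollary 1 shows that the global optimum can nevertheless exceed the Boolean rank exponentially, even on noise-free data. A recurring combination of factors can be cheaper to name than to assemble.

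Removing the cap adds only about $\log n$ bits to the header, while keeping it can multiply the description length by $\Omega(m)$. The order should therefore be encoded over a wider range. Likewise, an algorithm that aims at the shortest description cannot safely stop once its error reaches zero.

Our results are asymptotic, and the constants in Proposition 4 are far from practical. They concern the optimum of Typed XOR DtM, and we make no claim for other encodings or for the output of heuristics. Three gaps remain. For $2^{m/2}<n<2^{cm}$ we know $\kappa(n,m)$ only up to a factor $O(m^2)$. The base of the exponential in Corollary 1 lies between $2$ and $4$. Finally, Theorem 3 does not determine the price of the cap for square matrices.

## 8 Conclusion

We asked how many factors the MDL-optimal Boolean matrix factorization can have. For square matrices the answer is $\Theta(n^2/\log^2n)$, and we gave matching bounds for all shapes up to exponentially many rows. For sufficiently tall matrices every nonempty itemset can be required, and restricting the order to the smaller dimension can cost a factor linear in that dimension. Future work includes closing the gaps above, and testing whether real data compresses better beyond full rank.
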